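# Learning Almost All Juntas: Distribution-Free Guarantees via Modified χ²-Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-junta is a Boolean function of $n$ bits that reads only $k$ of them. Almost every junta is easy to learn from uniform examples, but the argument relies on independence of the bits. For general input distributions, known algorithms take time $n^{\Omega(k)}$, even when the truth table is random. We remove all assumptions on the distribution except that it is fixed before the table is drawn. For every such distribution and every choice of $k=O(\log n)$ relevant variables, we learn all but a $1/n$ fraction of the truth tables in time $n^{O(\log\log n)}$. The exponent is optimal up to a constant, unless worst-case $r$-juntas with $r\approx\log_2\log_2 n$ can be learned in time $n^{o(r)}$.

The algorithm builds on the modified $\chi^2$-mutual information that Chen, Sheen, Wang and Yang found in the training dynamics of induction heads. A ***splitter*** turns one junta into many independent tasks with common relevant variables. A ***selector*** uses a clipped form of this information to learn a metric that solves one of the tasks. An ***interpolator*** fits the remaining examples with a polynomial of low degree.

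## 1 Introduction

Learning juntas is a basic model of learning with irrelevant features (Blum and Langley, 1997; Blum, 2003). The learner sees random examples $(x,f(x))$, where $x\in\{0,1\}^n$ and $f$ depends on $k$ unknown coordinates. Exhaustive search takes time about $n^k$. Even for uniform inputs, only the constant in the exponent has been improved (Mossel et al., 2003; Valiant, 2012).

Under the uniform distribution, hard targets are rare. A random truth table is very likely to be correlated with each of its variables, and the other variables have correlation zero. Hence almost every junta is learnable in time $\mathrm{poly}(2^k,n)$ (Blum and Langley, 1997; Mossel et al., 2003). This argument fails for dependent inputs, where irrelevant variables can be more strongly correlated with the label than relevant ones.

Angluin et al. (2010) studied whether average-case results of this kind extend to arbitrary distributions. They proved statistical query lower bounds for several classes of random targets, using distributions tailored to the target. This leaves open the case where the distribution is arbitrary but does not depend on the random target. We have not seen that question posed explicitly for juntas, and we know of no $n^{o(k)}$ bound for it.

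We study **the time needed to learn a random junta under a worst-case input distribution**, and we ask three questions: (i) *Can exhaustive search be avoided without structural assumptions on the inputs?* (ii) *If so, what is the right exponent of $n$?* (iii) *How much may the distribution know about the truth table?*

**Main Results.** For Question (i), we give an algorithm with error $\varepsilon$, failure probability $\delta$ and running time
$$\mathrm{poly}(2^k/\varepsilon)\cdot n^{O(\log k+\log\log(n/\delta))}.$$
For $k=\Theta(\log n)$ and inverse-polynomial $\varepsilon,\delta$, this lowers the exponent from $\Theta(\log n)$ to $O(\log\log n)$. For $k\ge\log n\log\log n$ and the same $\varepsilon,\delta$, the time is polynomial in the size $2^k$ of the table.

For Question (ii), we give two reductions from the worst-case problem. At $\delta=1/n$, an exponent $o(\log\log n)$ would break the $n^{\Omega(r)}$ barrier for worst-case $r$-juntas. Even at constant $\delta$, time $\mathrm{poly}(2^k,n,1/\varepsilon)$ would make the worst-case uniform problem fixed-parameter tractable.

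For Question (iii), letting the distribution depend on $b$ bits of information about the table adds only $O(\log b)$ to the exponent.

Our starting point is an idea of Chen et al. (2024). They train a transformer on many random Markov kernels with a common parent set. They show that its feature weights grow at rates given by a *modified $\chi^2$-mutual information*, which compares two samples that match on a set of positions and penalizes redundant positions. We use this penalty to detect irrelevant variables. It is informative on average over tasks, whereas our learner faces a single target. The main work is to create enough independent tasks inside that target.

### 1.1 Related Works

**Worst-Case and Smoothed Learning.** The algorithm of Ehrenfeucht and Haussler (1989) learns decision trees of size $2^k$ under any distribution in time $n^{O(k)}$. Vardi (2026) derives hardness of distribution-free junta learning from subexponential LWE. Logarithmic juntas are learnable in polynomial time under smoothed product distributions (Kalai and Teng, 2008; Kalai et al., 2009). Chandrasekaran and Klivans (2025) extend this to smoothed Markov random fields with a known or learnable graph of logarithmic degree. Those smoothed results allow any target, but they restrict and perturb the distribution. We do neither.

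**Random Targets.** Blum et al. (1993) introduced average-case learning with independently drawn targets and examples. Under the uniform distribution, efficient algorithms are known for random decision trees (Jackson and Servedio, 2005) and random DNF formulas (Sellie, 2009). Nanashima (2021) relates the running time to the fraction of juntas that a learner may miss, also for uniform inputs.

**Feature Weighting and Compression.** Our doubling step is that of Winnow (Littlestone, 1988), applied to pairs of examples. Our other update is the multiplicative rule analyzed by Cesa-Bianchi et al. (2007). Learning feature weights from pairs goes back to Relief (Kira and Rendell, 1992), which Kononenko (1994) related to a Gini index with squared cell probabilities. Gottlieb et al. (2014) use nets to compress nearest-neighbor rules. Our interpolation step uses the algebraic proof of the Sauer–Shelah lemma (Frankl and Pach, 1983; Smolensky, 1997).

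**Roadmap.** §2 defines the problem. §3 gives the algorithm and the results, and §4 outlines the analysis. Full proofs are in the appendix. We report no experiments.

**Notation.** We write $[n]=\{1,\dots,n\}$ and let $x_S$ be the restriction of $x$ to the coordinates in $S$. Logarithms without a subscript are natural. A probability vector $p$ on $[n]$ defines the weighted Hamming distance
$$d_p(x,x')=\sum_{i=1}^n p_i\,\mathbf 1(x_i\ne x_i').$$
Constants in $O(\cdot)$ do not depend on the distribution or the target.

## 2 Problem Setup: Random Juntas under Arbitrary Distributions

Fix $n\ge2$ and $1\le k\le n$. The data are generated in three steps.

1. An adversary chooses a distribution $\mu$ on $\{0,1\}^n$ and a tuple $J$ of $k$ distinct coordinates. We also regard $J$ as a set.
2. A table $\theta:\{0,1\}^k\to\{-1,1\}$ is drawn uniformly at random, once. The target is $f(x)=\theta(x_J)$.
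3. The learner receives independent examples $(x,f(x))$ with $x\sim\mu$.

The learner knows $n$ and $k$, but not $\mu$, $J$ or $\theta$. It cannot make membership queries. A *cell* is a set of inputs with a common value of $x_J$. Cells may have very different masses, and the irrelevant coordinates may depend on $x_J$ in any way.

**Definition 2.1 (Learner for Random Juntas).** An algorithm is an *$(\varepsilon,\delta)$-learner* if, for every $\mu$ and $J$, it outputs a hypothesis $h$ such that
$$\mathbb P_{x\sim\mu}\big(h(x)\ne f(x)\big)\le\varepsilon$$
with probability at least $1-\delta$. This probability is over $\theta$, the examples and any internal randomness. Running times are worst-case and include the time to evaluate $h$.

By Markov's inequality, an $(\varepsilon,n^{-2})$-learner succeeds with probability at least $1-1/n$ on all but a $1/n$ fraction of the tables.

## 3 Theoretical Results

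We introduce the selection statistic in §3.1 and the algorithm in §3.2. The guarantee is in §3.3, and §3.4 discusses its optimality.

### 3.1 Modified χ²-Mutual Information of a Random Table

For two independent labeled samples $(x,y)$ and $(x',y')$, the criterion of Chen et al. (2024) can be written as
$$\mathbb E\Big[\mathbf 1(x_S=x_S')\Big(\frac{\mathbf 1(y=y')}{\mathbb P(y)}-1\Big)\Big],$$
averaged over the random task. When the label is a uniform sign, the second factor is $yy'$. For a finite set $R$ of inputs, we therefore define
$$I_R(S)=\sum_{x,x'\in R}f(x)f(x')\,\mathbf 1(x_S=x'_S).$$
Since $\mathbb E_\theta[f(x)f(x')]=\mathbf 1(x_J=x_J')$, every fixed $R$ satisfies
$$\mathbb E_\theta\, I_R(S)=\#\{(x,x')\in R^2:\ x_{J\cup S}=x'_{J\cup S}\}.\tag{3.1}$$
In expectation, matching on a relevant variable costs nothing. Matching on any other variable costs the pairs within a cell that it separates. This identity needs no independence among the coordinates.

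The realized cost of coordinate $i$ is
$$I_R(\emptyset)-I_R(\{i\})=2u_{i0}u_{i1},\qquad u_{iv}=\sum_{x\in R:\ x_i=v}f(x).$$
Its scale depends on the unknown cell sizes, so we clip it at every dyadic scale.

**Definition 3.1 (Clipped Penalty).** Let $\psi(u)=\max\{-1,\min\{1,u\}\}$. The penalty of coordinate $i$ on $R$ is
$$\ell_i=\frac1{k+1}\sum_{\tau\in\{2,4,\dots,2^{k+1}\}}\psi(u_{i0}/\tau)\,\psi(u_{i1}/\tau)\in[-1,1].\tag{3.2}$$

### 3.2 How Does the Learner Use the Penalty?

Set
$$M=2^{k+1},\qquad \rho=\frac1{2k},\qquad \eta=\frac1{2^{14}k^3},\qquad t=\Big\lceil\log_2\big(2^{31}k^7\log(4n/\delta)\big)\Big\rceil.\tag{3.3}$$
We have not optimized the constants. The learner draws $m$ examples, with $m$ given in §B.3, and proceeds in three stages.

**Stage I: Splitting and Selection.** A *seed* is a set $T\subseteq[n]$ of size $t$. It splits the sample into $2^t$ *tasks*, where task $z\in\{0,1\}^T$ consists of the examples with $x_T=z$.

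The learner makes a separate run for each seed. A run starts from $p=(1/n,\dots,1/n)$ and visits the tasks in lexicographic order. On task $z$ it does the following.

1. **Build a net.** Start with $R=\emptyset$ and scan the inputs of the task in sample order. Add $x$ to $R$ if $d_p(x,x')>\rho$ for all $x'\in R$. End the scan early if $|R|$ reaches $M$. This step does not read the labels of the task.
2. **If $|R|=M$, penalize.** Multiply each $p_i$ by $1-\eta\ell_i$, renormalize, and go to the next task.
3. **If $|R|<M$, test the net.** Consider the rule that gives $x$ the label of its $d_p$-nearest point in $R$. Ties are broken by sample order, and the rule outputs $1$ if $R$ is empty.
   - If the rule is correct on every example of the task, end the run. Save a *record* consisting of $T$, the pattern $z^T=z$, the weights $p$ and the labeled net $R$.
   - Otherwise, take the first misclassified input $x$ and its nearest point $x'\in R$. Double $p_i$ for every $i$ with $x_i\ne x_i'$, renormalize, and go to the next task.

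A run that exhausts its tasks saves no record.

**Stage II: Interpolation.** Call an input *uncovered* if $x_T\ne z^T$ for every saved record. Use Gaussian elimination to find a multilinear polynomial $q$ over $\mathbb F_2$, of degree less than $t$, with $(-1)^{q(x)}=f(x)$ on all uncovered examples. If there is none, report failure.

**Stage III: Classification.** Output the following hypothesis $h$. On input $x$, find the first record with $x_T=z^T$ and apply its nearest-neighbor rule. If $x$ is uncovered, output $(-1)^{q(x)}$.

### 3.3 Learning Guarantee

**Theorem 3.2 (Distribution-Free Learning of Random Juntas).** Let $\varepsilon,\delta\in(0,1/2)$, and let $t=O(\log k+\log\log(n/\delta))$ be given by (3.3). The algorithm uses $2^kn^{O(t)}/\varepsilon$ examples and runs in time $\mathrm{poly}(2^k/\varepsilon)\cdot n^{O(t)}$. For every $\mu$ and $J$, the following hold together with probability at least $1-\delta$.

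- **Stage I: Every Relevant Seed Solves a Task.** The run of every seed $T\subseteq J$ saves a record.
- **Stage II: The Remainder Has Low Degree.** The polynomial $q$ exists.
- **Stage III: The Hypothesis Generalizes.** The hypothesis $h$ fits all the examples and has error at most $\varepsilon$ under $\mu$.

In particular, for $k=O(\log n)$ and $\varepsilon,\delta\ge n^{-O(1)}$, there is an $(\varepsilon,\delta)$-learner with running time $n^{O(\log\log n)}$.

The proof is in §B. The learner never has to decide which seeds are relevant. Each record is checked against its whole task, so records from other seeds do not affect consistency.

### 3.4 Further Discussions

**On the Optimality of the Exponent.** An arbitrary distribution can concentrate on a small part of the table, and small random tables are occasionally hard.

**Proposition 3.3 (Reductions from Worst-Case Juntas).**

(a) Let $r\le k$ and $2^{2^r}\le1/(10\delta)$. An $(\varepsilon,\delta)$-learner with running time $\mathcal T$ yields an algorithm that learns *every* $r$-junta on $n-k+r$ variables under every distribution. It has error $\varepsilon$, success probability at least $9/10$ and running time $O(n\mathcal T)$.

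(b) Suppose that, for some function $F$ and all $n,k,\varepsilon$, there is an $(\varepsilon,1/10)$-learner with running time $F(k,\varepsilon)\,n^{O(1)}$. Then, for some function $F'$, every $r$-junta on $n_0$ variables can be learned under the uniform distribution in time $F'(r)\,n_0^{O(1)}$. The error is at most $1/10$ with probability at least $17/20$.

Take $k=\Theta(\log n)$, $\delta=1/n$ and $r=\lfloor\log_2\log_2(n/10)\rfloor$. If worst-case $r$-juntas require time $n^{\Omega(r)}$ for this $r$, then Theorem 3.2 and part (a) show that the complexity of learning random juntas is $n^{\Theta(\log\log n)}$.

**On Distributions That Depend on the Table.** The exponent grows only doubly logarithmically in $1/\delta$, so the adversary can be given some knowledge of $\theta$.

**Corollary 3.4.** Fix a family of at most $2^b$ pairs $(\mu,J)$, and let the adversary choose a member after seeing $\theta$. A learner that is given $b$, but not the family, achieves error $\varepsilon$ with probability at least $1-\delta$ in time
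$$\mathrm{poly}(2^k/\varepsilon)\cdot n^{O(\log k+\log(b+\log(n/\delta)))}.$$

With $b=k\log_2n$, the adversary may place the relevant variables after seeing the table, and the exponent changes by only a constant factor.

**On Hidden Features.** Theorem 3.2 also applies to $\theta(g_1(x),\dots,g_k(x))$, where the $g_j$ are arbitrary distinct members of a known finite dictionary of Boolean functions. We use the values of the dictionary functions as coordinates. These coordinates can be strongly dependent even when $x$ is uniform.

## 4 Proof Sketch

### 4.1 Independent Tasks inside One Target

Identity (3.1) holds in expectation over the table. For a single table, the fluctuations of the penalty can be as large as its mean. If $T\subseteq J$, however, different tasks read disjoint parts of the table. Each task then has fresh random labels, and all tasks have the same relevant variables. A seed of size $t$ provides $2^t$ such tasks at a search cost of $n^t$.

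### 4.2 Analysis of the Selector

We track the potential
$$\Phi(p)=\frac1k\sum_{j\in J}\log\frac1{p_j},\tag{4.1}$$
which starts at $\log n$ and is nonnegative.

If the net is large, it has at least twice as many points as there are cells. Many pairs therefore share a cell, and each such pair is separated by coordinates of total weight more than $\rho$. By (3.1), a coordinate drawn from $p$ has positive expected cost, while relevant coordinates have none. One clipping scale retains this gap. Harris's inequality shows that the other scales cannot cancel it.

If the net is small and its rule errs, two close points have different labels. They differ on a relevant coordinate, and doubling increases its weight at little cost in normalization.

In both cases $\Phi$ falls by $1/\mathrm{poly}(k)$ in expectation. Hence some task is solved within about $\mathrm{poly}(k)\log n$ rounds.

### 4.3 From One Task per Seed to the Whole Sample

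A solved task may contain very few examples, or none. What matters is that every $t$-subset of $J$ now has a pattern that no uncovered input takes. On the uncovered inputs, each degree-$t$ monomial in $x_J$ can therefore be rewritten using lower degrees. Every function of $x_J$ has degree less than $t$ there. Finally, the description length of $h$ does not depend on the sample size, so Occam's razor applies.

## 5 Conclusion and Future Work

Under any input distribution fixed in advance, almost all logarithmic juntas can be learned in time $n^{O(\log\log n)}$. For inverse-polynomial failure probability, this exponent is optimal under the worst-case hardness assumption in §3.4.

Several questions remain. For constant failure probability, Proposition 3.3(b) is evidence against fully polynomial time, but it does not determine the exponent. Our learner is improper and uses a superpolynomial sample. The proof also needs noiseless labels and unbiased table entries. Finally, it does not cover general decision trees with random leaf labels, because their subtrees need not share variables.

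## Organization of the Appendix

§A states the standard facts we use. §B proves Theorem 3.2, using one lemma whose proof is deferred to §D. §C proves the results of §3.4.

## A Additional Background

Let $\xi=(\xi_a)$ be a finite family of independent uniform signs.

**Harris's Inequality** (Harris, 1960). If $F$ and $G$ are nondecreasing in each coordinate, then $\mathbb E[F(\xi)G(\xi)]\ge\mathbb E F(\xi)\,\mathbb E G(\xi)$.

**Fourth Moment.** For real $c_a$, expanding the power gives $\mathbb E(\sum_ac_a\xi_a)^4\le3(\sum_ac_a^2)^2$.

**Hoeffding's Lemma** (Hoeffding, 1963). If $W$ lies in an interval of length $D$, then $\mathbb E e^{\lambda W}\le\exp(\lambda\mathbb EW+\lambda^2D^2/8)$ for all real $\lambda$.

**Occam's Razor** (Blumer et al., 1987). Fix a target, a distribution and a finite class $\mathcal H$. The probability that some member of $\mathcal H$ with error greater than $\varepsilon$ fits $m$ independent examples is at most $|\mathcal H|e^{-\varepsilon m}$.

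## B Analysis of the Learner

### B.1 Analysis for Stage I

**Proof Strategy.** We condition on the unlabeled sample and reveal the table one task at a time. We bound the change of the potential (4.1) under each of the two updates. An exponential supermartingale then bounds the probability that a run saves no record.

We need the following property of the clipped penalty.

**Lemma B.1 (Expected Penalty).** Fix a probability vector $p$ and a set $R$ of $M$ inputs whose pairwise $d_p$-distances exceed $\rho$. Give the cells that meet $R$ independent uniform signs. Then
$$\mathbb E\,\ell_j=0\quad\text{for all }j\in J,\qquad\text{and}\qquad \mathbb E\sum_{i=1}^np_i\ell_i\ge2\eta.$$

*Proof of Theorem 3.2: Stage I.* If $t>k$, no seed is contained in $J$ and there is nothing to prove. Otherwise, fix a seed $T\subseteq J$. Condition on the sequence of unlabeled inputs. This sequence is independent of $\theta$, so the table remains uniform.

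**The Filtration.** Let $N=2^t$, and let $z_1,\dots,z_N$ be the patterns in the order visited. Because $T\subseteq J$, each cell has a single value of $x_T$. The table entries thus split into $N$ disjoint blocks, and the labels of task $z_s$ depend only on block $s$. Let $\mathcal F_s$ be generated by the first $s$ blocks.

Let $A_s$ be the event that no record is saved in rounds $1,\dots,s$. On $A_s$, let $\Phi_s$ be the potential after round $s$. Both are determined by $\mathcal F_s$. All weights stay positive, $\Phi_0=\log n$, and $\Phi_s\ge0$.

Work on $A_{s-1}$. The weights $p$ at the start of round $s$ are $\mathcal F_{s-1}$-measurable. So is the net $R$, since it is built from $p$ and unlabeled inputs. In particular, $\mathcal F_{s-1}$ determines which of the next two cases occurs. Given $\mathcal F_{s-1}$, the cells that meet $R$ have independent uniform signs.

**The Case $|R|=M$.** Put $\bar\ell=\sum_ip_i\ell_i$. The new weights are $p_i(1-\eta\ell_i)/(1-\eta\bar\ell)$. For $|u|\le1/2$ we have $-u-u^2\le\log(1-u)\le-u$. Therefore
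$$\Phi_s-\Phi_{s-1}=\log(1-\eta\bar\ell)-\frac1k\sum_{j\in J}\log(1-\eta\ell_j)\le W,$$
where
$$W=\eta\Big(\frac1k\sum_{j\in J}\ell_j-\bar\ell\Big)+\eta^2.$$
Lemma B.1 gives $\mathbb E[W\mid\mathcal F_{s-1}]\le-\eta^2$. Also, $W$ lies in an interval of length $4\eta$. Hoeffding's lemma with $\lambda=1/4$ yields
$$\mathbb E\big[e^{(\Phi_s-\Phi_{s-1})/4}\mid\mathcal F_{s-1}\big]\le e^{-\eta^2/4+\eta^2/8}=e^{-\eta^2/8}.\tag{B.1}$$

**The Case $|R|<M$.** The scan was completed, so every input of the task is within distance $\rho$ of $R$. If no record is saved, the chosen pair satisfies $d_p(x,x')\le\rho$ and $f(x)\ne f(x')$. The two points then differ on $J$, so at least one relevant weight is doubled. The normalizing factor is $1+d_p(x,x')\le1+\rho$. On $A_s$ we obtain
$$\Phi_s-\Phi_{s-1}\le\rho-\frac{\log2}{k}\le-\frac1{6k}\le-\frac{\eta^2}{2}.\tag{B.2}$$

**Termination.** Let $Z_s=e^{\Phi_s/4}$ on $A_s$, and let $Z_s=0$ otherwise. By (B.1) and (B.2),
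$$\mathbb E[Z_s\mid\mathcal F_{s-1}]\le e^{-\eta^2/8}Z_{s-1}.$$
We have $Z_0=n^{1/4}$, and $Z_N\ge1$ on $A_N$. Since $\eta^2/8=2^{-31}k^{-6}$, the choice of $t$ gives $N\eta^2/8\ge k\log(4n/\delta)$. Hence
$$\mathbb P(A_N)\le n^{1/4}e^{-N\eta^2/8}\le n^{1/4}\Big(\frac{\delta}{4n}\Big)^k\le\delta\,4^{-k}.$$
There are at most $2^k$ seeds inside $J$. With probability at least $1-\delta/2$, all their runs save records. This holds for every unlabeled sample, and so it holds unconditionally. ∎

### B.2 Analysis for Stage II

*Proof of Theorem 3.2: Stage II.* Suppose every seed $T\subseteq J$ has a record, and let $Q\subseteq\{0,1\}^n$ be the set of uncovered inputs. For each such seed, the following holds over $\mathbb F_2$:
$$\prod_{i\in T}(x_i+z_i^T+1)=\mathbf 1(x_T=z^T)=0\qquad\text{for all }x\in Q.$$
Expanding the product shows that, on $Q$, the monomial $\prod_{i\in T}x_i$ is a sum of monomials indexed by proper subsets of $T$.

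Now let $S\subseteq J$ have size at least $t$. Choose $T\subseteq S$ of size $t$ and multiply the identity above by $\prod_{i\in S\setminus T}x_i$. This expresses $\prod_{i\in S}x_i$, on $Q$, as a sum of monomials in $x_J$ of smaller degree. By induction on the degree, every multilinear polynomial in $x_J$ agrees on $Q$ with one of degree less than $t$. If $t>k$, this conclusion is immediate.

The $\{0,1\}$-valued function $(1-f)/2$ depends only on $x_J$, so it is a multilinear polynomial in $x_J$ over $\mathbb F_2$. The linear system of Stage II therefore has a solution. ∎

### B.3 Analysis for Stage III

*Proof of Theorem 3.2: Stage III.* We check consistency, bound the size of the hypothesis, and apply Occam's razor.

**Consistency.** If an example matches a record, it belongs to the task of that record. The rule of the record was verified on that entire task. If an example matches no record, it is fitted by $q$. Thus $h$ fits the sample whenever Stage II succeeds.

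**Description Length.** We store the weights as unnormalized positive integers, initially equal to $1$. By (3.2), each $\ell_i$ is an integer multiple of $1/((k+1)4^{k+1})$. A penalty step can therefore be carried out by multiplying weight $i$ by the positive integer
$$2^{14}k^3(k+1)4^{k+1}(1-\eta\ell_i),$$
which has $O(k)$ bits. A doubling step adds at most one bit. After at most $2^t$ rounds, each weight has $O(k2^t)$ bits.

A record contains a seed, a pattern, $n$ weights and fewer than $2^{k+1}$ labeled inputs. It has $O(nk2^t+n2^k)$ bits. There are at most $n^t$ records, and $q$ has at most $n^t$ coefficients. Every possible output therefore belongs to a fixed class of size at most $2^\Lambda$, where
$$\Lambda=O\big(n^{t+1}(k2^t+2^k)\big)=2^kn^{O(t)}.$$
This bound does not depend on $m$.

**Generalization.** Take $m=\lceil(\Lambda+\log(2/\delta))/\varepsilon\rceil$. Since $\log(2/\delta)\le2^t$, we have $m=2^kn^{O(t)}/\varepsilon$. For each fixed $\theta$, the probability that some hypothesis in the class fits the sample and has error greater than $\varepsilon$ is at most $2^\Lambda e^{-\varepsilon m}\le\delta/2$. Averaging over $\theta$ and adding the failure probability of Stage I gives a total of at most $\delta$.

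**Running Time.** Each run computes $O(mM)$ distances and makes at most $2^t$ updates, using integers of $O(k2^t+\log n)$ bits. There are at most $n^t$ runs. Stage II solves at most $m$ equations in at most $n^t$ unknowns over $\mathbb F_2$. The total time, including the evaluation of $h$, is $\mathrm{poly}(2^k/\varepsilon)\cdot n^{O(t)}$. ∎

## C Proofs for the Further Discussions

*Proof of Proposition 3.3(a).* Let the unknown junta have table $g$ on an $r$-tuple $J_0$. If it has fewer than $r$ relevant variables, add unused ones to $J_0$. Append $k-r$ zeros to each input, run the learner, and restrict its hypothesis to padded inputs.

Let $J$ consist of $J_0$ and the new coordinates, and let $\mu$ be the padded distribution. On the support of $\mu$, a uniform table $\theta$ acts only through its restriction $\theta(\cdot,0^{k-r})$. This restriction equals $g$ with probability $2^{-2^r}$. Conditional on that event, the learner sees exactly the data we supplied. Its conditional failure probability is at most $\delta\,2^{2^r}\le1/10$. ∎

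*Proof of Proposition 3.3(b).* Let $B=100\cdot2^{2^r}$. Form $B$ blocks, each with $n_0$ data coordinates and one flag. To sample from $\mu$, choose a block uniformly, set its flag to $1$, and fill its data coordinates uniformly. Set all other coordinates to $0$. Put
$$n=B(n_0+1),\qquad k=B(r+1),\qquad \varepsilon=\frac1{10B}.$$

**The Random Experiment.** Let $J$ consist of all the flags and an independent, uniformly random $r$-tuple of distinct data coordinates in each block. Draw $\theta$ uniformly. Different blocks use different entries of $\theta$, because their flag patterns differ. The blocks therefore carry independent uniform $r$-variable tables $g_1,\dots,g_B$, independent of the tuples. Averaging the guarantee over $J$, the learner succeeds with probability at least $9/10$.

**The Planted Experiment.** Suppose we are given uniform examples of an unknown $r$-junta with table $g$. Place it in a uniformly random block, after permuting its coordinates uniformly at random. Generate the tuples and tables of the other blocks as above. We can simulate labeled examples from this instance.

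The tuples have the same law in both experiments and are independent of the tables. The likelihood ratio of the planted tables to the random tables is
$$\frac{2^{2^r}}{B}\,\#\{c\in[B]:g_c=g\}.$$
In the random experiment, this ratio has mean $1$ and variance at most $2^{2^r}/B=1/100$. By Cauchy–Schwarz, the total variation distance between the experiments is at most $1/20$.

The learner thus succeeds in the planted experiment with probability at least $17/20$. The planted block has mass $1/B$, so the error conditional on that block is at most $B\varepsilon=1/10$. Restricting to the block and undoing the permutation gives the required hypothesis. The quantities $B$, $k$ and $\varepsilon$ depend only on $r$, which gives the stated time. ∎

*Proof of Corollary 3.4.* Run the learner of Theorem 3.2 with confidence parameter $\delta2^{-b}$. Let $e(\theta,\mu,J)$ be its failure probability over the examples. Whatever the adversary chooses, the overall failure probability is at most
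$$\mathbb E_\theta\max_{(\mu,J)}e(\theta,\mu,J)\le\sum_{(\mu,J)}\mathbb E_\theta\,e(\theta,\mu,J)\le\delta,$$
where $(\mu,J)$ ranges over the family. Substituting $\delta2^{-b}$ into (3.3) gives the running time. ∎

## D Proof of the Auxiliary Lemma

*Proof of Lemma B.1.* For $a\in\{0,1\}^k$, let $m_a$ be the number of points of $R$ with $x_J=a$. Let $m_{aiv}$ be the number of these points with $x_i=v$. Writing $\xi_a$ for the sign of cell $a$, we have
$$u_{iv}=\sum_am_{aiv}\,\xi_a.$$
Each $u_{iv}$ is symmetric and $\psi$ is odd, so $\mathbb E\,\psi(u_{iv}/\tau)=0$ for every $\tau>0$. Define
$$c_i(\tau)=\mathbb E\big[\psi(u_{i0}/\tau)\,\psi(u_{i1}/\tau)\big].$$

**Relevant Coordinates Have Zero Mean.** If $j\in J$, then $x_j$ is constant on each cell. The sums $u_{j0}$ and $u_{j1}$ involve disjoint sets of signs and are independent. Hence $c_j(\tau)=0$ for all $\tau$, and $\mathbb E\,\ell_j=0$.

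**No Scale Contributes Negatively.** For any $i$, the coefficients $m_{aiv}$ are nonnegative and $\psi$ is nondecreasing. Both factors in $c_i(\tau)$ are therefore nondecreasing functions of $\xi$. Harris's inequality gives
$$c_i(\tau)\ge0\qquad\text{for all }i\in[n]\text{ and }\tau>0.\tag{D.1}$$

**The Signal before Clipping.** Let $\kappa=\sum_am_a^2$. There are $2^k=M/2$ cells, so Cauchy–Schwarz gives $\kappa\ge2M$. The number of unordered pairs of distinct points of $R$ in a common cell is thus $(\kappa-M)/2\ge\kappa/4$. The quantity $\mathbb E[u_{i0}u_{i1}]=\sum_am_{ai0}m_{ai1}$ counts those pairs that differ at coordinate $i$. Consequently,
$$\sum_ip_i\,\mathbb E[u_{i0}u_{i1}]=\sum_{\substack{\{x,x'\}\subseteq R,\ x\ne x'\\ x_J=x'_J}}d_p(x,x')\ge\frac{\rho\kappa}4=\frac{\kappa}{8k}.\tag{D.2}$$

**The Clipping Error.** Let $w_i=\max\{|u_{i0}|,|u_{i1}|\}$. The product $\tau^2\psi(u_{i0}/\tau)\psi(u_{i1}/\tau)$ has the same sign as $u_{i0}u_{i1}$ and no greater magnitude. The two are equal when $w_i\le\tau$. Their difference is therefore at most
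$$w_i^2\,\mathbf 1(w_i>\tau)\le\frac{u_{i0}^4+u_{i1}^4}{\tau^2}$$
in absolute value. The variances of $u_{i0}$ and $u_{i1}$ sum to $\sum_a(m_{ai0}^2+m_{ai1}^2)\le\kappa$. The fourth moment bound now gives
$$\big|\tau^2c_i(\tau)-\mathbb E[u_{i0}u_{i1}]\big|\le\frac{3\kappa^2}{\tau^2}.\tag{D.3}$$
For $\tau=M$ the left side is zero, since $w_i\le M$.

**One Scale Retains the Signal.** Let $\tau_*$ be the smallest element of $\{2,4,\dots,M\}$ with $\tau_*^2\ge48k\kappa$. If there is none, let $\tau_*=M$. In both cases, the left side of (D.3) at $\tau_*$ is at most $\kappa/(16k)$.

In both cases we also have $\tau_*^2\le192k\kappa$. In the first case, $\tau_*>2$ because $48k\kappa>4$, and minimality gives $(\tau_*/2)^2<48k\kappa$. In the second case, $M^2<48k\kappa$.

Combining these bounds with (D.2),
$$\sum_ip_i\,c_i(\tau_*)\ge\frac1{\tau_*^2}\Big(\frac\kappa{8k}-\frac\kappa{16k}\Big)\ge\frac1{3072k^2}.$$
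By (D.1), the remaining scales in (3.2) contribute nonnegative amounts. We conclude that
$$\mathbb E\sum_ip_i\ell_i\ge\frac1{3072k^2(k+1)}\ge\frac1{6144k^3}\ge2\eta.\qquad∎$$
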